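\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\reach}{\mathrm{reach}}
\newcommand{\LOF}{\mathrm{LOF}}

\begin{document}

\title{Quantum Unsupervised Anomaly Detection from Coordinate Sampling and Grover Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Local Outlier Factor (LOF) is a standard score for detecting anomalies in unlabeled data. Guo et al.\ stated that a quantum computer can estimate the scores of $m$ points in $n$ dimensions, with neighborhood parameter $k$ and error $\varepsilon$, in time $O(km^{3/2}\log(mn)/\varepsilon^2)$. Here we give a short proof by means of a three-step algorithm: sample coordinates once, find all neighborhoods in one loop of Grover searches, and evaluate the scores classically. The proof uses only Hoeffding's inequality and Grover search with an exact test. It covers all points simultaneously and lowers the factor $k$ to $\sqrt{k}\log(2k)$. The original analysis tacitly assumes that its distance precision suffices to identify the neighborhoods. We make this condition explicit, show that the statement is false without it, and give a guarantee that remains valid when it fails.
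\end{abstract}

\maketitle

\section{Introduction}

Quantum computers offer a quadratic speedup for unstructured search \cite{Grover}, and many learning algorithms spend most of their time searching. Anomaly detection, the task of singling out the unusual points of a data set, is an example. The LOF algorithm of Breunig et al.\ \cite{LOF} needs no labels: it compares the density of the data around a point with the density around its nearest neighbors. Finding these neighbors dominates its cost.

Several quantum anomaly detectors have been proposed. In 2018, Liu and Rebentrost treated kernel methods \cite{Liu}, and in 2019, Liang et al.\ treated density estimation \cite{Liang}. In 2023, Guo et al.\ \cite{Guo} gave a quantum LOF algorithm, whose main result is the running time $O(km^{3/2}\log(mn)/\varepsilon^2)$. Their construction has 21 substeps. It runs amplitude estimation inside minimum finding, Grover search and quantum counting. It then computes densities in superposition and runs a second amplitude estimation inside another search. Amplitude estimation returns a superposition of approximate values, so searching over its output requires an analysis of its own, such as those later given by Gao, Ji and Wang \cite{GJW} and by Bae \cite{Bae}. We know of no other proof of the result.

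In this paper, we fix all distance errors before any quantum operation takes place. One random sample of coordinates approximates every distance, and once it is drawn the approximations form an ordinary table that can be searched exactly. We search all rows of this table together, which removes the need to amplify a success probability for each point. Only $O(mk)$ numbers then remain, and classical arithmetic finishes the task. Each of the three steps takes one short lemma.

The statement of Ref.~\cite{Guo} needs one correction. Its error analysis takes the neighborhoods found from approximate distances to be the true ones. Without a condition that justifies this, no algorithm can achieve the stated result (Proposition~\ref{prop}). We prove the result under a condition that the original argument already needs, and we also show what holds without it (Theorem~\ref{main}).

Our ingredients have the following origins. Coordinate sampling was used for nearest neighbors by Bagaria et al.\ \cite{Bagaria} and LeJeune et al.\ \cite{LeJeune}, and Tang \cite{Tang} showed that sampling can replace quantum distance estimation. De Vries, Chawla and Houle \cite{deVries} studied LOF under random projections. Our search loop is a variant of the minimum-finding loops of D\"urr and H{\o}yer \cite{DH} and D\"urr et al.\ \cite{DHHM}, which A\"imeur, Brassard and Gambs \cite{ABG} applied to neighborhood graphs and outlier detection. Its query bound is not new, being a special case of a theorem of Lee and Santha on matroid bases \cite{LS}. We prove the bound directly, by the classical method of backwards analysis \cite{Seidel}.

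Section~\ref{sec2} recalls the LOF algorithm. Section~\ref{sec3} states the theorem, proves it step by step, and gives the counterexample. Section~\ref{sec4} concludes.

\section{Review of the LOF algorithm}
\label{sec2}

\subsection{Definitions}

Let $x^1,\dots,x^m\in\mathbb{R}^n$ be the data, let $1\le k<m$, and let $C$ be a known bound on all differences $|x^i_j-x^t_j|$. The LOF is invariant under scaling, so we use the normalized distance
\[
d(i,t)=\frac{\|x^i-x^t\|_2}{\sqrt n\,C}\in[0,1].
\]

\textbf{Definition 1}: The \emph{$k$-distance} $r_i$ is the $k$th smallest of the numbers $d(i,t)$, $t\ne i$, counted with multiplicity. The \emph{$k$-distance neighborhood} is $N_i=\{t\neq i: d(i,t)\le r_i\}$. Ties can make $|N_i|$ larger than $k$.

\textbf{Definition 2}: The \emph{reachability distance} is $\reach(i,t)=\max\{r_t,d(i,t)\}$.

\textbf{Definition 3}: For nonempty index sets $S=(S_1,\dots,S_m)$ and positive weights $w(i,t)$, put
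\begin{equation}
A_i=\frac1{|S_i|}\sum_{t\in S_i}w(i,t),\quad
F_i(S,w)=\frac1{|S_i|}\sum_{t\in S_i}\frac{A_i}{A_t}.
\label{eq:F}
\end{equation}
When $S=N$ and $w=\reach$, the number $1/A_i$ is the \emph{local reachability density} of $x^i$, and $\LOF_k(x^i)=F_i(N,\reach)$ is its \emph{local outlier factor}.

\subsection{LOF algorithm}

The classical algorithm finds the sets $N_i$, evaluates Eq.~\eqref{eq:F}, and reports the points whose factor is at least a given threshold $\delta$. Computing all distances takes $O(m^2n)$ operations. Equation~\eqref{eq:F} takes only $O(\sum_i|N_i|)$.

\section{Quantum LOF algorithm}
\label{sec3}

We use the model of Ref.~\cite{Guo}. Each coordinate has $O(1)$ bits, so after scaling the coordinates and $C$ are bounded integers. A quantum random access memory (QRAM) implements
\[
O_X:|i\rangle|j\rangle|0\rangle\mapsto|i\rangle|j\rangle|x^i_j\rangle
\]
in time $O(\log(mn))$. Intermediate classical data may also be stored in QRAM, as the neighbor lists are in Ref.~\cite{Guo}. In a memory of $W$ words of $O(\log W)$ bits, writing a word classically or reading one in superposition takes time $O(\log W)$. Drawing a uniform index from $\{1,\dots,n\}$ takes time $O(\log n)$. All other work is counted in gates.

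Fix a constant $P\in(0,1]$. Let $0<\varepsilon\le1$ and $k\le K<m$, and let $\varepsilon_1=P\varepsilon/16$, which is the distance precision chosen in Ref.~\cite{Guo}. Consider the following conditions, each imposed for all $i$:
\begin{itemize}
\item[(H1)] $r_i\ge\sqrt P$.
\item[(H2)] $|N_i|\le K$.
\item[(H3)] No $t$ satisfies $r_i<d(i,t)\le r_i+\varepsilon_1$.
\end{itemize}
Guo et al.\ assume that at least half of the distances from a point to its neighbors exceed $\sqrt P$, which implies (H1). They assume (H2) with $K=O(k)$. Their further assumptions, that density ratios are bounded and that anomalies are rare, need not be imposed here.

Condition (H3) is the tacit one. Equation~(30) of Ref.~\cite{Guo} sums both exact and estimated quantities over the true sets $N_i$, although distances are known only to within $\varepsilon_1$. If (H3) fails for a pair $(i,t)$, then replacing $d(i,t)$ by $r_i$ is an admissible error, and it changes the neighborhood. Note that (H3) allows exact ties.

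\begin{theorem}
\label{main}
Assume (H1). Algorithm 1 runs in time
\begin{equation}
O\big(\sqrt K\log(2K)\,m^{3/2}\log(mn)/\varepsilon^2\big)
\label{eq:time}
\end{equation}
and computes sets $\hat N_i$ and scores $L_i$. With probability at least $2/3$, the following hold for all $i$ simultaneously.

(a) The set $\hat N_i$ has at least $k$ elements. It contains every $t\ne i$ with $d(i,t)<r_i-\varepsilon_1$ and no $t$ with $d(i,t)>r_i+\varepsilon_1$. Moreover, $|L_i-F_i(\hat N,\reach)|\le\varepsilon$.

(b) If (H2) and (H3) also hold, then $\hat N_i=N_i$ and
\[
|L_i-\LOF_k(x^i)|\le\varepsilon .
\]
Hence every point with factor at least $\delta+\varepsilon$ is reported, and no point with factor below $\delta-\varepsilon$ is reported.
\end{theorem}

For $K=O(k)$, the time \eqref{eq:time} is $O(km^{3/2}\log(mn)/\varepsilon^2)$, and part (b) is the main result of Ref.~\cite{Guo} with its tacit condition stated.

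\medskip
\noindent\textbf{Algorithm 1.} The input is $O_X$, $k$, $K$, $\varepsilon$ and $\delta$.
\begin{enumerate}
\item Sample $s=O(\log m/\varepsilon^2)$ coordinates, and store their values for every point.
\item By repeated Grover search, find the $K$ nearest neighbors of every point in the sampled coordinates.
\item Compute $\hat N_i$ and $L_i$ classically, and report all $i$ with $L_i\ge\delta$.
\end{enumerate}

The proof relies on two standard facts.

\textbf{Fact 1} (Hoeffding \cite{Hoeffding}): The mean of $s$ independent random variables with values in $[0,1]$ differs from its expectation by more than $\tau$ with probability at most $2e^{-2s\tau^2}$.

\textbf{Fact 2} (Grover search \cite{Grover}, in the form of Ref.~\cite{BBHT}, Sec.~4): Suppose that an exact reversible test accepts $M$ out of $Z$ items, with $M$ unknown. If $M\ge1$, the search returns a uniformly random accepted item after an expected number of at most $c\sqrt{Z/M}$ tests, where $c$ is an absolute constant. It uses $O(\log Z)$ other gates per test. It tests an item before returning it, and so returns nothing if $M=0$.

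\subsection{Process of estimating the distances}

\subsubsection{Step details}

Set
\[
\tau=\frac{P\varepsilon_1}{2},\qquad
s=\Big\lceil\frac{\ln(6m^2)}{2\tau^2}\Big\rceil=\Theta\Big(\frac{\log m}{\varepsilon^2}\Big).
\]
Draw $j_1,\dots,j_s$ independently and uniformly from $\{1,\dots,n\}$. For each $i$, store the $O(s)$-bit string $(x^i_{j_1},\dots,x^i_{j_s})$ in QRAM, packed into words of $\Theta(\log(ms))$ bits. These strings determine the numbers
\[
q(i,t)=\frac1{sC^2}\sum_{\ell=1}^s\big(x^i_{j_\ell}-x^t_{j_\ell}\big)^2,
\]
which we evaluate only on demand. Let $q_i$ be the $k$th smallest of the $q(i,t)$, $t\ne i$.

\subsubsection{Complexity analysis}

\begin{lemma}
\label{sample}
With probability at least $5/6$, all $i\ne t$ satisfy
\begin{equation}
|q(i,t)-d(i,t)^2|\le\tau,\qquad |q_i-r_i^2|\le\tau.
\label{eq:close}
\end{equation}
\end{lemma}

\begin{proof}
Each $q(i,t)$ is a mean of $s$ independent variables in $[0,1]$ with expectation $d(i,t)^2$. By Fact 1, the first inequality fails for some pair with probability at most $\binom m2\cdot2e^{-2s\tau^2}\le1/6$. The second follows from the first, because moving every entry of a list by at most $\tau$ moves its $k$th smallest entry by at most $\tau$.
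\end{proof}

This step calls $O_X$ exactly $ms$ times and takes time $O(ms\log(mn))$. From now on the sample is fixed.

\subsection{Quantum process of finding the neighbors}

\subsubsection{Step details}

Row $i$ consists of the pairs $(i,t)$, $t\ne i$, ranked by increasing $q(i,t)$, with ties broken by $t$. We keep a list $B_i$ of at most $K$ pairs of this row, initially empty. Call $(i,t)$ \emph{good} if it is not in $B_i$, and either $|B_i|<K$ or it ranks before the last member of $B_i$. Repeat the following two operations.

(2.1) Search all $Z=m(m-1)$ pairs for a good pair $(i,t)$, using Fact 2.

(2.2) Insert it into $B_i$. If now $|B_i|>K$, delete the last member.

Stop as soon as $\lceil6\pi c\sqrt K\,m^{3/2}\rceil$ tests have been used in total, even in the middle of a search.

\subsubsection{Complexity analysis}

\begin{lemma}
\label{search}
For every fixed sample, with probability at least $5/6$, all the lists $B_i$ end up holding the $K$ smallest pairs of their rows.
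\end{lemma}

\begin{proof}
The conclusion holds once no good pair is left. By Markov's inequality, it suffices to show that the loop, run without the cutoff, reaches this state after at most $\pi c\sqrt K\,m^{3/2}$ tests in expectation.

For the analysis, scan all $Z$ pairs in uniformly random order, and apply (2.2) to each pair that is good when it is reached. At all times, $B_i$ holds the $K$ smallest scanned pairs of row $i$, or all of them if there are fewer than $K$. Thus no scanned pair is good, and the next pair to be inserted is uniform among all currently good pairs. The scan therefore produces the same distribution of insertion sequences as the loop.

Let $M_j$ be the number of good pairs after $j-1$ pairs have been scanned. Given the scan so far, the $j$th pair is inserted with probability $p_j=M_j/(Z-j+1)$. Now condition instead on the \emph{unordered set} of the first $j$ pairs. This set determines the lists after step $j$, which hold at most $mK$ pairs. The $j$th pair is uniform in the set, and it was inserted exactly when it belongs to these lists. Hence
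\[
\mathbb E[p_j]\le mK/j .
\]

An insertion made when $M_j$ pairs are good costs the loop at most $c\sqrt{Z/M_j}$ tests in expectation. Counting terms with $M_j=0$ as zero and using Jensen's inequality, we bound the expected total by
\begin{align*}
\sum_{j=1}^Z\mathbb E\Big[p_j\,c\sqrt{Z/M_j}\Big]
&=c\sqrt Z\sum_{j=1}^Z\frac{\mathbb E\big[\sqrt{p_j}\big]}{\sqrt{Z-j+1}}\\
&\le c\sqrt{ZmK}\sum_{j=1}^Z\frac1{\sqrt{j(Z-j+1)}}.
\end{align*}
Since $y(Z-y)\le j(Z-j+1)$ for $j-1\le y\le j$, the last sum is at most $\int_0^Z dy/\sqrt{y(Z-y)}=\pi$. As $Z\le m^2$, the claim follows.
\end{proof}

To test a pair, we read its two stored strings in time $O(s+\log(ms))=O(s)$. We then compute the integer $sC^2q(i,t)$ with a binary tree of adders, using $\sum_{h\ge1}O(hs/2^h)=O(s)$ gates. Each $B_i$ is kept in QRAM, together with its size, as a balanced search tree with keys $(sC^2q(i,t),t)$. Deciding whether the pair is good visits $O(\log(2K))$ nodes, each in time $O(\log(ms))=O(s)$. This computation is deterministic, so padding it to a fixed length and uncomputing gives an exact reversible test of cost $O(s\log(2K))$.

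A classical update (2.2) obeys the same cost bound, and there are no more updates than tests. This step therefore takes time $O(\sqrt K\,m^{3/2}s\log(2K))$.

\subsection{Process of obtaining local outlier factors}

\subsubsection{Step details}

Read $q_i$ from the $k$th member of $B_i$, and put
\begin{align*}
\hat N_i&=\{t:(i,t)\in B_i,\ q(i,t)\le q_i+2\tau\},\\
\hat w(i,t)&=\sqrt{\max\{q_t,q(i,t)\}} .
\end{align*}
The margin $2\tau$ recovers ties that the sampling has broken. Compute $F_i(\hat N,\hat w)$ from Eq.~\eqref{eq:F} to within $\varepsilon/2$, and call the result $L_i$. If an earlier step has failed and this computation is undefined or overflows, output zero.

\subsubsection{Complexity analysis}

\begin{lemma}
\label{error}
If (H1), Eq.~\eqref{eq:close} and the conclusion of Lemma~\ref{search} hold, then so do (a) and (b) of Theorem~\ref{main}.
\end{lemma}

\begin{proof}
\emph{Neighborhoods.} Let $U_i=\{t\ne i:q(i,t)\le q_i+2\tau\}$. Then $\hat N_i$ consists of the first $\min\{K,|U_i|\}\ge k$ members of $U_i$ in the ranking of row $i$. Since $r_i\ge\sqrt P\ge P$, we have $2\tau\le r_i\varepsilon_1$. By Eq.~\eqref{eq:close},
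\begin{align*}
t\in N_i&\ \Rightarrow\ q(i,t)\le r_i^2+\tau\le q_i+2\tau\ \Rightarrow\ t\in U_i,\\
t\in U_i&\ \Rightarrow\ d(i,t)^2\le r_i^2+4\tau\le(r_i+\varepsilon_1)^2.
\end{align*}
If $d(i,t)<r_i-\varepsilon_1$, then $d(i,t)^2\le r_i\,d(i,t)<r_i^2-2\tau$, so $q(i,t)<q_i$ and $t\in\hat N_i$. This proves the claims about $\hat N_i$ in (a). Under (H3), the two displayed lines give $U_i=N_i$, and then (H2) gives $\hat N_i=N_i$.

\emph{Scores.} By Eq.~\eqref{eq:close}, $\hat w(i,t)^2$ is within $\tau$ of $\reach(i,t)^2$, which is at least $P$. So $\hat w/\reach$ lies in $[1-\rho,1+\rho]$, where $\rho=\tau/P=P\varepsilon/32$. Replacing $\reach$ by $\hat w$ in Eq.~\eqref{eq:F}, with $S=\hat N$, multiplies each average $A_i$ by a factor in this interval. It therefore multiplies each ratio $A_i/A_t$, and hence $F_i$, by a factor in $[1-3\rho,1+3\rho]$. Since $\sqrt P\le\reach\le1$, we have $F_i(\hat N,\reach)\le1/\sqrt P$. Thus
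\[
|L_i-F_i(\hat N,\reach)|\le\frac\varepsilon2+\frac{3\rho}{\sqrt P}\le\varepsilon.
\]
When $\hat N=N$, this is the bound in (b).
\end{proof}

The step uses $O(mK)$ memory accesses and arithmetic operations. By the proof above, all weights, averages and ratios lie between positive constants. Since $s\ge1/\varepsilon^2$, fixed-point numbers of $O(\log(Ks))$ bits give the accuracy $\varepsilon/2$. Schoolbook arithmetic, including square roots, costs $O(\log^2(Ks))=O(s\log(2K))$ per operation. The step thus takes time $O(mKs\log(2K))$.

\subsection{The total complexity}

\begin{table}[htbp]
\caption{Running times, with $s=\Theta(\log m/\varepsilon^2)$.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{ll}
Step & Time\\ \hline
1 (sampling) & $O(ms\log(mn))$\\
2 (search) & $O(\sqrt K\,m^{3/2}s\log(2K))$\\
3 (scores) & $O(mKs\log(2K))$
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{proof}[Proof of Theorem~\ref{main}]
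The conclusions of Lemmas~\ref{sample} and~\ref{search} hold together with probability at least $2/3$, and Lemma~\ref{error} then gives (a) and (b). Since $\log m=O(\sqrt m)$ and $K\le\sqrt{Km}$, each entry of Table~\ref{tab} is within the bound \eqref{eq:time}.
\end{proof}

\subsection{Why condition (H3) cannot be dropped}

The following example is not part of the proof. It shows that the explicit assumptions of Ref.~\cite{Guo} do not suffice for any algorithm. We use the theorem of Beals et al.\ \cite{Beals} that computing the majority of $n$ bits with success probability $2/3$ takes $\Omega(n)$ quantum queries.

\begin{proposition}
\label{prop}
Let $k=1$, let $m\ge4$ be even, and let $n\ge16\ln m$ be odd. Estimating one specified local outlier factor to within $1/3$, with probability $2/3$, takes $\Omega(n)$ calls to $O_X$. This holds even if all coordinates lie in $\{0,\dots,41\}$, all $|N_i|=1$, all $r_i\ge1/41$, all density ratios are at most $3$, and at most one point reaches the threshold $\delta=2$.
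\end{proposition}

\begin{proof}
Let $z\in\{0,1\}^n$ have a fraction $\omega\ne1/2$ of ones, and let $\mathbf 1$ be the all-ones vector. Take the four points
\[
0,\qquad a=\mathbf 1,\qquad x=3\cdot\mathbf 1+z,\qquad b=6\cdot\mathbf 1.
\]
Add $(m-4)/2$ pairs $\{v,v+\mathbf 1\}$, where the vectors $v\in\{20,40\}^n$ are fixed and differ pairwise in at least $n/4$ coordinates. Such vectors exist by Fact 1 and a union bound over a random choice. Take $C=41$.

Measure Euclidean distances in units of $\sqrt n$. The points $0$ and $a$ are each other's unique nearest neighbors, at distance $1$, and so are the two points of each added pair. The nearest neighbor of $b$ is $x$. The distances from $x$ to $a$ and to $b$ are $\sqrt{4+5\omega}$ and $\sqrt{9-5\omega}$, both in $[2,3]$, and the smaller one determines the neighbor of $x$.

When $k=1$ and $N_i=\{t\}$, we have $r_t\le r_i$ and so $A_i=r_i$. The factor of $x^i$ is therefore $r_i/r_t$. If $\omega<1/2$, the neighbor of $x$ is $a$, and $\LOF_1(x)\ge2$. If $\omega>1/2$, it is $b$, and $\LOF_1(x)=1$. Every other factor is at most $3/2$, and all nearest-neighbor distances lie in $[1,3]$, so the listed properties hold. An estimate of $\LOF_1(x)$ thus decides the majority of $z$. A call to $O_X$ can be simulated with two queries to $z$.
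\end{proof}

For $n=m^2+1$ and large $m$, this gives a lower bound $\Omega(m^2)$, whereas the statement without (H3) would give time $O(m^{3/2}\log m)$.

\section{Conclusion}
\label{sec4}

We have derived the quantum LOF bound from one sample of coordinates and one loop of Grover searches, with a better dependence on $k$. The neighborhoods must be identifiable at the working precision if the scores are to approximate the exact LOF. Otherwise, the algorithm approximates the scores for neighborhoods that differ from the true ones only within $\varepsilon_1$ of their boundaries.

The proof also separates the two speedups over the exact classical algorithm. Replacing Step 2 by a scan of all pairs gives a classical algorithm with the same guarantees and running time $O(m^2s\log(2K)+ms\log(mn))$. The logarithmic dependence on $n$ thus comes from sampling alone. The quantum contribution is the reduction from $m^2$ to $m^{3/2}$.

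\end{document}
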